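\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The $1/\sqrt{T}$ rate of distributed proximal random reshuffling is tight for convex sums of non-convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Zeng, Sun, Chen and Xie gave an $\mathcal O(1/\sqrt T)$ bound for $T$ epochs of distributed proximal gradient with random reshuffling. They assume that the global cost is convex, but not that the sample costs are. We prove that no tuning improves this rate. Let $m\ge2$ agents each hold $n\ge2$ sample costs that are $L$-smooth, $G$-Lipschitz and $\rho$-weakly convex, $0<\rho\le L$, and let them start at a common point within distance $D$ of a minimizer. As $\varepsilon\to0$, the worst-case number of epochs needed for error $\varepsilon$ under exact averaging is of order $\sqrt{\rho L}\,GD^3/\varepsilon^2$. If every local cost is convex, the order is smaller by a factor of exactly $n$. The lower bounds hold in the plane without a regularizer, for all permutations, all sequences of per-epoch step-sizes and all convex combinations of end-of-epoch iterates. For one agent they show that, at high accuracy, random reshuffling can need more gradients than sampling with replacement by a factor of order $\sqrt{\rho L}\,D/G$, which can be arbitrarily large.
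\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{egularized} finite sums with data spread over a network are often minimized by letting each agent pass through its own samples before it communicates. The algorithm DPG-RR of Jiang, Zeng, Sun, Chen and Xie \cite{JZSCX} is of this type. An epoch consists of a pass in random order, a consensus phase over a time-varying graph, and one proximal step. Its guarantee after $T$ epochs is $\mathcal O(1/\sqrt T)$. This is the rate of stochastic gradient descent with replacement (SGD), whereas random reshuffling (RR) is used because it is expected to be faster. One may therefore suspect that a better step-size would give a better rate.

The theory of RR supports this suspicion. With smooth convex sample costs, RR attains $\mathcal O(T^{-2/3})$ \cite{MKR20}. The proximal version of \cite{MKR22} does so too, even for the last iterate up to logarithms \cite{LZ24}. Liu \cite{Liu26} recently proved for smooth convex samples that the rate of RR is never worse than that of SGD. If the sum is strongly convex, RR eventually beats SGD even with non-convex samples \cite{AYS20,Li26}. The hypotheses of \cite{JZSCX} fall between these cases: only the sum is required to be convex, and it need not be strongly convex. SGD is insensitive to this, because it needs only unbiased gradients of a convex function.

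Lower bounds for RR were developed in \cite{SS20,RGP20,SS21,CLY23}; see the survey \cite{Emm27}. They keep one step-size for the whole run. For convex samples and small steps, Cha, Lee and Yun \cite{CLY23} obtain the order $T^{-2/3}$. Safran and Shamir \cite{SS21} show that RR has no worst-case advantage during an initial range of epochs, and De Sa \cite{DeSa20} gives particular problems on which it loses to SGD. Lower bounds for local updates \cite{WPS20,GYM22,YRS22} also use a constant step-size, with convex local costs or under a Polyak--\L ojasiewicz (P\L) condition.

The closest result is \cite[Thm.~4.5]{CLY23}. It gives error $\Omega(L^2\sigma^2/(\mu^3n^2T^2))$ for a $\mu$-P\L{} sum of $n$ non-convex functions, for all permutations and any constant step-size. It allows $\|\nabla f_i-\nabla f\|\le (L/\mu)\|\nabla f\|+\sigma$ and requires $T\ge L^2/(\mu^2n)$. Equating this error with $\mu D^2$ suggests the order $(L\sigma D^3/(nT))^{1/2}$ for convex sums. However, the condition on $T$ then forces $LD\lesssim\sigma$, and in that range the order is no worse than that of SGD.

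We determine the high-accuracy complexity of DPG-RR for convex sums. There are three contributions.
\begin{itemize}
\item For $m,n\ge2$ and small $\varepsilon$, we construct an instance on which DPG-RR needs $\Omega(\sqrt{\rho L}\,GD^3/\varepsilon^2)$ epochs although consensus is exact. The step-size and the permutations of each epoch may be chosen with full knowledge of the instance, and the step-sizes may be arbitrarily large. More agents and more samples bring no speedup.
\item If all local costs are convex, the lower bound holds with an extra factor $1/n$, on every network. This includes ordinary RR on one machine. When $\sqrt{\rho L}\,D\gg G$, every ordering rule is therefore slower than SGD in the worst case at all sufficiently high accuracies. So the comparison in \cite{Liu26} does not extend to non-convex samples.
\item We prove upper bounds, with a non-smooth regularizer and a time-varying network, that match both lower bounds up to absolute constants as $\varepsilon\to0$. A step-size proportional to $1/\sqrt T$, as in \cite{JZSCX}, attains them.
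\end{itemize}

Several ideas are borrowed. To second order, an epoch of RR drifts towards points of lower gradient variance \cite{SDBD21}, and a related expansion for averaged local updates appears in \cite{NAS18}. Opposite curvatures are used in \cite{CLY23} to produce a bias that no permutation removes. Our upper bound uses the exchange coupling of \cite{NJN19}, a version of which is applied to non-convex samples in \cite{Li26}. The new step is to arrange the drift into many thin barriers, so that it can be strong while gradients stay bounded, and to prevent steps of any length from passing over or around them.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} proves them from estimates that are established in the Appendix. Section~\ref{sec:example} gives a non-asymptotic example on the line, and Section~\ref{sec:end} concludes.

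\section{Notations and Preliminaries}\label{sec:pre}
\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $[n]=\{1,\dots,n\}$. Points of the plane are written $z=(x,y)$, and subscripts $x,y$ denote partial derivatives. A function is $L$-smooth if its gradient is $L$-Lipschitz. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. Every $L$-smooth function is $L$-weakly convex. Bounds on derivatives of Lipschitz functions hold almost everywhere.

\subsection{Proximal Operator}
For a finite convex $\phi$ and $\tau\ge0$, let $\mathrm{prox}_{\tau\phi}(z)$ be the minimizer of $\tau\phi(\cdot)+\frac12\|\cdot-z\|^2$. This map is nonexpansive, and $z^+=\mathrm{prox}_{\tau\phi}(z)$ satisfies $z-z^+\in\tau\partial\phi(z^+)$.

\section{Problem Description and Main Results}\label{sec:main}
Each of $m$ agents holds $n\ge2$ samples, and together they solve
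\begin{equation}\label{eq:problem}
\min_{z\in\mathbb R^d}F(z)=f(z)+\phi(z),\qquad f=\frac1m\sum_{j=1}^mf_j,\qquad f_j=\frac1n\sum_{i=1}^nf_{j,i}.
\end{equation}
This is the objective of \cite{JZSCX} divided by $n$. We call $f_{j,i}$ a sample cost and $f_j$ a local cost.

\begin{assumption}\label{as:f}
Let $L,G,D>0$ and $0\le\rho\le L$.
\begin{itemize}
\item[(a)] Both $f$ and $\phi$ are convex, and $\phi$ is $G_\phi$-Lipschitz.
\item[(b)] Each $f_{j,i}$ is $L$-smooth and $\rho$-weakly convex, and $\|\nabla f_{j,i}\|\le G$ everywhere.
\item[(c)] $F$ attains its minimum $F_*$ at a point $z_*$ with $\|z_*\|\le D$.
\end{itemize}
\end{assumption}
For $\rho=L$ this is the function class of \cite{JZSCX}. Some statements add the next condition, which is automatic for $m=1$.
\begin{assumption}\label{as:local}
Every local cost $f_j$ is convex.
\end{assumption}

All agents start at $z_{j,0}=0$. In epoch $t$, agent $j$ orders its samples as $\pi_{j,t}(0),\dots,\pi_{j,t}(n-1)$, sets $z^0_{j,t}=z_{j,t}$, and computes
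\begin{equation}\label{eq:alg}
z_{j,t}^{k+1}=z_{j,t}^k-\gamma_t\nabla f_{j,\pi_{j,t}(k)}(z_{j,t}^k)\quad(0\le k<n),\qquad
z_{j,t+1}=\mathrm{prox}_{n\gamma_t\phi}\Big(\sum_{l=1}^m\lambda_{jl,t}z_{l,t}^n\Big).
\end{equation}
The mixing matrices $[\lambda_{jl,t}]$ are row-stochastic. \emph{Exact averaging} means $\lambda_{jl,t}\equiv1/m$. The upper bounds need the following condition.

\begin{assumption}\label{as:net}
The mixing matrices are deterministic, and
$C_W\triangleq10\sum_{t\ge0}(t+1)\max_j\sum_l|\lambda_{jl,t}-\frac1m|$ is finite.
\end{assumption}
\begin{remark}
Under the multi-step consensus of \cite{JZSCX}, $|\lambda_{jl,t}-1/m|$ decays geometrically in $t$ by \cite[Prop.~1]{NO09}, so Assumption~\ref{as:net} holds. Exact averaging is the case of a complete graph with equal weights, and it has $C_W=0$.
\end{remark}

DPG-RR is \eqref{eq:alg} with a constant step-size and uniformly random permutations. The lower bounds allow much more.
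\begin{definition}
A \emph{run} is any sequence generated by \eqref{eq:alg}, with arbitrary $\gamma_t\ge0$ and arbitrary permutations. An instance \emph{requires $N$ epochs for error $\varepsilon$} if, for every run and every $T<N$, one has $F-F_*>\varepsilon$ on the convex hull of $\{z_{j,t}:j\in[m],\ t\le T\}$.
\end{definition}
Since all runs are covered, so are all randomized and adaptive rules for choosing step-sizes, orders and averaging weights.

\begin{theorem}\label{th:lower}
Let $c=2^{-22}$, $n\ge2$, $0<\rho\le L$ and $G,D>0$. There is $\varepsilon_0=\varepsilon_0(n,L,\rho,G,D)>0$ such that the following instances exist for every $\varepsilon\in(0,\varepsilon_0]$. Both have $d=2$ and $\phi=0$ and satisfy Assumption~\ref{as:f}.
\begin{itemize}
\item[(1)] For each $m\ge2$, an instance that requires $c\sqrt{\rho L}\,GD^3/\varepsilon^2$ epochs for error $\varepsilon$ under exact averaging. In it, $\frac1m\sum_jf_{j,i}=f$ for every $i$.
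\item[(2)] For each $m\ge1$, an instance that satisfies Assumption~\ref{as:local} and requires $c\sqrt{\rho L}\,GD^3/(n\varepsilon^2)$ epochs for error $\varepsilon$, whatever the mixing matrices are.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:f} and \ref{as:net} hold. Let $\gamma_t\equiv\tau/n>0$, where $\tau L\le\frac12$ and $C_W\tau G\le D$. Consider either of two settings.
\begin{itemize}
\item[(1)] The permutations are arbitrary. Put $\nu=1$.
\item[(2)] Assumption~\ref{as:local} holds, and each $\pi_{j,t}$ is uniform given the earlier epochs. Agents may share their permutation. Put $\nu=n$.
\end{itemize}
Then $\hat z_T=\frac1{mT}\sum_{t=1}^T\sum_jz_{j,t}$ satisfies, with an absolute constant $C$,
\begin{equation}\label{eq:upper}
\mathbb E[F(\hat z_T)-F_*]\le C\Big(\frac{D^2}{\tau T}+LG^2\tau^2+\frac{\rho LG^2\tau^3T}{\nu^2}\Big)+\frac{C_W\tau G(G+G_\phi)}{T}.
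\end{equation}
\end{theorem}

For $\rho>0$ and large $T$, take $\tau^2=\nu D/(\sqrt{\rho L}\,GT)$. The right side of \eqref{eq:upper} becomes $2C(\sqrt{\rho L}\,GD^3/(\nu T))^{1/2}+\mathcal O(1/T)$. The two theorems therefore give the following.

\begin{corollary}\label{cor:main}
Fix $m$, $n\ge2$ and the parameters in Assumption~\ref{as:f}, with $\rho>0$. For all sufficiently small $\varepsilon$, the worst-case number of epochs that optimally tuned DPG-RR needs for expected error $\varepsilon$ is within absolute constant factors of
\[
\frac{\sqrt{\rho L}\,GD^3}{\nu\,\varepsilon^2}.
\]
Here $\nu=1$ for the class of Assumption~\ref{as:f} with $m\ge2$ and exact averaging. For the subclass of Assumption~\ref{as:local}, $\nu=n$ on any fixed network satisfying Assumption~\ref{as:net}.
\end{corollary}

\begin{remark}
Let $m=1$ and $\phi=0$. After $N$ steps of size $D/(G\sqrt N)$, averaged SGD has expected error at most $GD/\sqrt N$. This needs only that $f$ is convex and that the sampled gradients are unbiased and bounded by $G$ \cite{NJLS09}. On the instance of Theorem~\ref{th:lower}(2), SGD thus needs at most $\lceil G^2D^2/\varepsilon^2\rceil$ gradients. Every run of \eqref{eq:alg} needs at least $c\sqrt{\rho L}\,GD^3/\varepsilon^2$. The ratio is of order $\sqrt{\rho L}\,D/G$ and does not fade as $\varepsilon\to0$.
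\end{remark}

\begin{remark}
The analysis in \cite{JZSCX} uses convexity of the agent averages $\frac1m\sum_jf_{j,i}$. The instance of Theorem~\ref{th:lower}(1) has this property, so adding it as a hypothesis does not improve the rate. Theorem~\ref{th:upper} does not need it. For $\rho=0$, taking $\tau\propto T^{-1/3}$ in \eqref{eq:upper} gives the familiar order $T^{-2/3}$. The worst-case exponent thus drops from $2/3$ to $1/2$ as soon as $\rho$ is positive.
\end{remark}

\begin{remark}
The hard instances depend on $\varepsilon$, and the threshold $\varepsilon_0$ in our proof is very small. This is the cost of allowing unrestricted steps and every $\rho$. For $\rho=L$ and the step-size range of \cite{JZSCX}, Section~\ref{sec:example} proves the same bounds for all $\varepsilon\le\min\{GD,LD^2\}/20$.
\end{remark}

\section{Theoretical Analysis}\label{sec:analysis}
The argument has three parts.
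\begin{itemize}
\item[(a)] Reduce the lower bounds to a speed limit for one epoch inside a periodic family of barriers.
\item[(b)] Construct sample costs that enforce this limit for every step-size and order.
\item[(c)] Bound the error of one epoch from above.
\end{itemize}
In (a) and (b) we take $G=D=1$. This loses nothing: replacing $f_{j,i}(z)$ by $f_{j,i}(Dz)/(GD)$ maps runs to runs and changes $(L,\rho,\varepsilon,\gamma_t)$ into $(LD/G,\rho D/G,\varepsilon/(GD),\gamma_tG/D)$.

\subsection{Barriers and the time needed to cross them}
Put $a=5\varepsilon$. Let $p$ be a convex function whose derivative equals $-a$ on $(-\infty,\frac12]$, is affine on $[\frac12,1]$, and vanishes on $[1,\infty)$. Then
\begin{equation}\label{eq:gap}
p(x)-\min p\ge a/4>\varepsilon\qquad\text{for }x\le\tfrac12 .
\end{equation}
For $w>0$, define the set of barriers $\mathcal B=\bigcup_{k\ge0}\big(48wk+[-w,2w]\big)$.

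\begin{definition}
Let $\Psi$ be convex with $\Psi(0)=0$, and let $v>0$. A move $z\to z'$ is \emph{$(\Psi,w,v)$-slow} if either $\Psi(z)>\frac12$ or both of the following hold:
\begin{itemize}
\item[(i)] $\Psi(z')\le\max\{\Psi(z)+w,0\}$;
\item[(ii)] if $\Psi(z)\in\mathcal B$, then $\Psi(z')\le\Psi(z)+v$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:count}
Let $Z_0=\{0\},Z_1,\dots$ be finite sets. Suppose that each point of $Z_{t+1}$ is a convex combination of endpoints of $(\Psi,w,v)$-slow moves from $Z_t$. If $T<1/(100v)$, then $\Psi\le\frac12$ on the convex hull of $Z_0\cup\dots\cup Z_T$.
\end{lemma}
\begin{proof} Deferred to Appendix~\ref{ap:count}. \end{proof}

\subsection{The hard instances}
Define $\xi$ by $a=\xi^{14}$. In this subsection and its proofs, $\xi$ is sufficiently small. The symbols $\mathcal O(\cdot)$ and $o(\cdot)$ refer to $\xi\to0$ and depend only on $n,L,\rho$. In particular, they are uniform in the step-size, the order and the starting point. Set
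\[
\eta=\xi^7,\quad w=\frac{16\eta}\rho,\quad b=\frac{\sqrt{\rho L}}{128},\quad \ell=\frac\eta{4b},\quad
\theta=\frac{8\eta}{L\xi},\quad A=200n^2\eta,\quad u_0=\xi^3,\quad u_1=\frac2\theta .
\]
We use four functions of one variable.
\begin{itemize}
\item $\kappa$ is even, and $\kappa'(y)=\frac L2\min\{y,\xi\}$ for $y\ge0$.
\item $\psi$ is odd and $48w$-periodic. Its derivative equals $\eta$ on $[0,4w]$, is affine on $[4w,20w]$, and equals $-\eta$ on $[20w,24w]$.
\item $\chi(y)=\frac12\chi_0(y/\ell)+\frac12\chi_0(y/\xi^2)$. Here $\chi_0$ is odd, and $\chi_0'$ equals $\frac12$ on $[0,1]$, is affine on $[1,3]$, and vanishes on $[3,\infty)$. Thus $\chi$ is nondecreasing and $|\chi|\le1$.
\item $H$ is odd and continuous. It has $H'(u)=A/|u|$ for $u_0<|u|<u_1$, and $H'=0$ elsewhere.
\end{itemize}
On the plane, let
\begin{equation}\label{eq:omega}
f(x,y)=p(x)+\kappa(y),\qquad g(x,y)=H\Big(\frac y{1+|x|}\Big),\qquad
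\omega(x,y)=\psi(x)\chi(y)+\int_0^xg(x',y)\,dx' .
\end{equation}
The function $f$ is convex and is minimized at $(1,0)$. The sample costs will be $f-s(y/4\pm\omega)$, with coefficients $s$ that sum to zero.

The term $y/4$ moves the inner iterates vertically. Where $\psi'=\eta$, the term $\psi\chi$ turns this motion into a horizontal drift away from the minimizer. The drift is quadratic in the step-size, while the progress due to $p$ is linear, so the net progress is bounded. The term $\kappa$ pulls the iterates towards the axis, where this mechanism acts. The logarithmic term $g$ makes long steps unprofitable at all relevant scales.

\begin{proposition}\label{pr:reg}
The gradient of $\omega$ is Lipschitz, and
\begin{equation}\label{eq:reg}
|\omega_x|=\mathcal O(\eta\log(1/\xi)),\qquad|\omega_y|=\mathcal O(\xi^4),\qquad\|\nabla^2\omega\|\le L/32 .
\end{equation}
For $|s|\le2$, the functions $f-s(y/4\pm\omega)$ are $L$-smooth and $\rho$-weakly convex, and their gradients have norm less than $1$.
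\end{proposition}
\begin{proof} Deferred to Appendix~\ref{ap:reg}. \end{proof}

In the first instance the coefficient depends on the agent.
\begin{proposition}\label{pr:agents}
Let $m\ge2$. Let $s_j=1$ for $\lfloor m/2\rfloor$ agents, $s_j=-1$ for $\lfloor m/2\rfloor$ agents, and $s_j=0$ for the remaining agent, if there is one. Put $f_{j,i}=f-s_j(y/4-\omega)$ and $\phi=0$. Under exact averaging, every epoch started at a common point $(x_0,0)$ ends at a common point $(x',0)$. This move is $(\Psi,w,12a^2/b)$-slow for $\Psi(x,y)=x$.
\end{proposition}
\begin{proof} Deferred to Appendix~\ref{ap:agents}. \end{proof}

In the second instance it depends on the sample. For even $n$, let half of the $s_i$ equal $1$ and half equal $-1$. For odd $n$, let $(n+1)/2$ of them equal $1$, let $(n-3)/2$ equal $-1$, and let one equal $-2$.
\begin{proposition}\label{pr:samples}
Put $f_{j,i}=f-s_i(y/4+\omega)$ and $\Psi(x,y)=x+\theta|y|$. For every starting point, step-size and order, the move from the start to the end of an agent's inner loop is $(\Psi,w,8na^2/b)$-slow.
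\end{proposition}
\begin{proof} Deferred to Appendix~\ref{ap:samples}. \end{proof}

\subsection{The error of one epoch}
Now $G$ and $D$ are general again.
\begin{lemma}\label{lem:epoch}
In either setting of Theorem~\ref{th:upper}, let $z^+$ be the result of one epoch with exact averaging from a common point $z$. For every $\alpha\in(0,1]$,
\[
\mathbb E\big[\|z^+-z_*\|^2+2\tau(F(z^+)-F_*)\big]\le(1+4\rho\alpha\tau)\|z-z_*\|^2+LG^2\tau^3\Big(11+\frac{48}{\nu^2\alpha}\Big).
\]
In setting (1) this holds for every choice of permutations, without the expectation.
\end{lemma}
\begin{proof} Deferred to Appendix~\ref{ap:epoch}. \end{proof}

\subsection{Proofs of Theorems \ref{th:lower} and \ref{th:upper}}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
Use the instance of Proposition~\ref{pr:agents} for (1) and that of Proposition~\ref{pr:samples} for (2). The coefficients sum to zero. Hence $\frac1m\sum_jf_{j,i}=f$ in the first instance and $f_j=f$ in the second. By Proposition~\ref{pr:reg}, both satisfy Assumption~\ref{as:f}.

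Let $\nu=1$ and $\nu=n$, respectively. For any run, Lemma~\ref{lem:count} applies to $Z_t=\{z_{j,t}:j\in[m]\}$ with $v=12\nu a^2/b$. So every point of the convex hull of the iterates has $x\le\Psi\le\frac12$ as long as
\[
T<\frac1{100v}=\frac{\sqrt{\rho L}}{3\,840\,000\,\nu\varepsilon^2}.
\]
By \eqref{eq:gap}, such a point has error greater than $\varepsilon$. Rescaling completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\bar z_t$ be the mean and $\Delta_t$ the diameter of $\{z_{j,t}\}_j$. Let $z_t^+$ be the result of an epoch with exact averaging from $\bar z_t$, using the permutations of epoch $t$.

An inner loop moves a point by at most $\tau G$. As a map it has Lipschitz constant at most $(1+\tau L/n)^n\le2$. Mixing and the proximal step do not increase diameters, so $\{z^n_{l,t}\}_l$ has diameter at most $2\tau G(t+1)$. Each mixed point is therefore within
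\[
d_t\triangleq2\tau G(t+1)\max_j\sum_l|\lambda_{jl,t}-1/m|
\]
of $\frac1m\sum_lz^n_{l,t}$. It follows that $\Delta_{t+1}\le2d_t$. With $d_{-1}=0$, we get
\[
\|\bar z_{t+1}-z_t^+\|\le d_t+2\Delta_t\le e_t\triangleq d_t+4d_{t-1},\qquad\sum_te_t\le C_W\tau G\le D .
\]
In particular, $\|\bar z_{t+1}-z_*\|^2\le(1+e_t/D)\|z_t^+-z_*\|^2+2De_t$.

Apply Lemma~\ref{lem:epoch} with $\alpha=1/(1+\rho\tau T)$, conditionally on the earlier epochs. Put $E=LG^2\tau^3(59+48\rho\tau T/\nu^2)$ and
$V_t=\mathbb E\|\bar z_t-z_*\|^2+2\tau\sum_{k<t}\mathbb E[F(z_k^+)-F_*]$. Then
\[
V_{t+1}\le(1+e_t/D)\big[(1+4/T)V_t+E\big]+2De_t,
\]
so $V_T\le\mathrm e^5(3D^2+TE)$. Since $F$ is convex and $(G+G_\phi)$-Lipschitz,
\[
\mathbb E[F(\hat z_T)-F_*]\le\frac{V_T}{2\tau T}+\frac{G+G_\phi}T\sum_te_t .
\]
This gives \eqref{eq:upper}.
\end{proof}

\section{A Non-asymptotic Example}\label{sec:example}
The step-sizes in \cite{JZSCX} are at most $1/(\sqrt6\,Ln)$. Such steps cannot jump over a barrier whose width is a suitable multiple of $G/L$, and one dimension is enough.

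\begin{proposition}\label{pr:line}
Let $\rho=L$, and consider only runs with $\gamma_t\le1/(2Ln)$ for all $t$. Then both parts of Theorem~\ref{th:lower} hold with $d=1$ and $\varepsilon_0=\min\{GD,LD^2\}/20$.
\end{proposition}
\begin{proof}
Take $G=D=1$, so that $a=5\varepsilon\le\min\{1,L\}/4$. In this proof, $w=1/(2L)$ and $b=L/48$. Let $h$ be the $48w$-periodic triangular wave with range $[\frac14,\frac12]$ and slope $\varsigma b$ on $[-12w,12w]$. We take $\varsigma=-1$ in part (1) and $\varsigma=1$ in part (2).

Define the sample costs by $f_{j,i}'=p'-sh$. The coefficient $s$ depends on $j$ in part (1) and on $i$ in part (2). It takes the values $\pm1$ equally often, with one zero if the count is odd. These costs are $L$-smooth, their derivatives are at most $\frac34$ in size, and they average to $p$ as required.

An inner loop with $\tau=n\gamma\le w$ stays within $w$ of its start $x_0$. This is (i) for $\Psi(x)=x$. If $x_0\in\mathcal B$, then $h$ has slope $\varsigma b$ along the whole loop. Writing $s_k$ for the coefficient used in step $k$, we have
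\[
h(x_{k+1})=(1+\varsigma\gamma bs_k)h(x_k)-\varsigma\gamma b\,p'(x_k).
\]
Let $\Pi=\prod_k(1+\varsigma\gamma bs_k)$. Since $(1+\gamma b)^n\le2$, it follows that
\[
x_n-x_0\le\varsigma(\Pi-1)h(x_0)/b+2\tau a .
\]
In part (1), the mean of $\Pi$ over the agents is at least $1+\frac23\binom n2\gamma^2b^2\ge1+\tau^2b^2/6$. In part (2), $\Pi=(1-\gamma^2b^2)^{\lfloor n/2\rfloor}\le1-\tau^2b^2/(6n)$ for every order. Let $\nu=1$ and $\nu=n$, respectively. The progress of the average in part (1), and of each agent in part (2), is then at most
\[
2\tau a-\frac{\tau^2b}{24\nu}\le v\triangleq\frac{24\nu a^2}b .
\]
Lemma~\ref{lem:count} and \eqref{eq:gap} show that $1/(100v)\ge cL/(\nu\varepsilon^2)$ epochs are required.
\end{proof}

Under exact averaging, part (1) is sharp throughout this range of $\varepsilon$. Indeed, take $\tau$ in \eqref{eq:upper} to be a small multiple of $\varepsilon/(LGD)$, and take $T$ of order $D^2/(\tau\varepsilon)$. This gives error $\varepsilon$ in $\mathcal O(LGD^3/\varepsilon^2)$ epochs.

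\section{Conclusion}\label{sec:end}
For convex sums of smooth non-convex functions, the $1/\sqrt T$ rate of DPG-RR cannot be improved through the per-epoch step-sizes, the permutations or the averaging weights. At high accuracy its dependence on $L$, $\rho$, $G$, $D$ and $n$ is now known up to absolute constants, and reshuffling can be far slower than independent sampling. The lower bounds concern the iteration \eqref{eq:alg}. They do not cover step-sizes that change within an epoch, momentum, server step-sizes or variance reduction. The Hessians of our instances are not uniformly Lipschitz, and the effect of such a condition remains open.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:count}}\label{ap:count}
Let $M_t$ be the maximum of $\Psi$ on $Z_0\cup\dots\cup Z_t$. It is nondecreasing, and $M_0=0$. Suppose that $T$ is the first time with $M_T>\frac12$. By convexity of $\Psi$, it suffices to show that $T\ge1/(100v)$.

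For $t<T$, convexity and (i) give $M_{t+1}\le M_t+w$. Suppose also that $M_t\in J_k\triangleq48wk+[0,2w]$. A point of $Z_t$ has either $\Psi\in\mathcal B$ or $\Psi<48wk-w$. In the latter case its move ends with $\Psi\le48wk\le M_t$. Hence $M_{t+1}\le M_t+v$.

Let $N$ be the number of intervals $J_k$ contained in $[0,\frac12]$. If $N=0$, then $[0,\frac12]\subset J_0$ and $T\ge1/(2v)$. Otherwise $50wN\ge48wN+2w>\frac12$. The sequence $M_t$ enters each of these $N$ intervals in its left half, and so spends at least $w/v$ epochs there. Thus $T\ge Nw/v>1/(100v)$. \qed

\subsection{Proof of Proposition \ref{pr:reg}}\label{ap:reg}
Let $U$ be the integral in \eqref{eq:omega}. Then $U_x=g$, and
\[
|g|\le A\log(u_1/u_0),\qquad|g_x|\le A,\qquad|g_y|\le A/u_0 .
\]
The function $U$ vanishes for $|y|\le u_0$. For $y\ne0$, differentiation under the integral gives
\[
U_y=\operatorname{sign}(x)\,\frac A{|y|}\,\operatorname{length}\Big([1,1+|x|]\cap\big[|y|/u_1,\,|y|/u_0\big]\Big).
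\]
So $U_y$ is Lipschitz, $|U_y|\le A/u_0=\mathcal O(\xi^4)$, and $\|\nabla^2U\|=\mathcal O(A/u_0^2)=\mathcal O(\xi)$.

Next, $|\psi|\le8\eta w$, $|\psi'|\le\eta$ and $|\psi''|\le\eta/(8w)=\rho/128$. Also $\chi'\le(1+o(1))/(4\ell)$ and $|\chi''|\le(1+o(1))/(8\ell^2)$. Hence $\|\nabla(\psi\chi)\|=\mathcal O(\eta)$. Since $\eta w/\ell^2=L/64$,
\[
|\omega_{xx}|\le\rho/128+o(1),\qquad|\omega_{xy}|\le b+o(1),\qquad|\omega_{yy}|\le L/64+o(1).
\]
This proves \eqref{eq:reg}. For $|y|>3\xi^2$ the function $\chi$ is locally constant, so $\omega_{xy}$ and $\omega_{yy}$ are $o(1)$ there.

A function $f-s(y/4\pm\omega)$ with $|s|\le2$ thus has gradient norm at most $\frac12+o(1)$ and Hessian norm at most $L/2+L/16+o(1)$. For $|y|>\xi$, all entries of its Hessian are at most $\rho/64+o(1)$ in size. For $|y|<\xi$ we have $\kappa''=L/2$. There the Hessian plus $\rho I$ has diagonal entries at least $\rho/2$ and $L/4$, and off-diagonal entries of size at most $\sqrt{\rho L}/64+o(1)$. In both regions the Hessian plus $\rho I$ is positive semidefinite. \qed

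\subsection{Estimates shared by both instances}
An epoch with $\gamma=0$ does nothing. So let $\gamma>0$, and put $\delta=\gamma/4$. Write one agent's inner iterates as $z_k=(x_k,y_k)$, $0\le k\le n$. Let $s_k$ now denote the coefficient used in step $k$, and put $S_k=\sum_{l<k}s_l$ and $r_0=1+|x_0|$. The updates are
\begin{equation}\label{eq:step}
x_{k+1}=x_k-\gamma p'(x_k)\pm\gamma s_k\omega_x(z_k),\qquad
y_{k+1}=y_k+\delta s_k-\gamma\kappa'(y_k)\pm\gamma s_k\omega_y(z_k).
\end{equation}
By \eqref{eq:reg}, there is $\beta=\mathcal O(\eta\log(1/\xi))$ such that, for all $0\le k,l\le n$,
\begin{equation}\label{eq:walk}
|x_l-x_k|\le\beta\delta,\qquad y_l-y_k=\big(S_l-S_k+\mathcal O(\xi)\big)\delta .
\end{equation}
Note that $\beta u_1=o(1)$. Call a pair of points $(z,z')$ \emph{rising} if $y'-y\ge\frac34\delta$ and $|x'-x|\le\beta\delta$.

\begin{lemma}\label{lem:tilt}
Every rising pair has $g(z')\ge g(z)$. Suppose that one of its two points, say $(\tilde x,\tilde y)$, satisfies
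\[
\delta\ge16u_0r\quad\text{and}\quad|\tilde y|\le\min\{2n\delta,\ r/\theta\},\qquad\text{where }r=1+|\tilde x| .
\]
Then $g(z')-g(z)\ge10n\eta$.
\end{lemma}
\begin{proof}
Parametrize the segment from $z$ to $z'$ affinely by $t\in[0,1]$, and let $u(t)=y(t)/(1+|x(t)|)$. Wherever $|u|\le u_1$,
\begin{equation}\label{eq:speed}
\dot u\ge\frac{\frac34\delta-u_1\beta\delta}{1+|x(t)|}\ge\frac{\delta}{2(1+|x(t)|)} .
\end{equation}
Since $H$ is nondecreasing, and locally constant for $|u|>u_1$, the function $H(u(t))$ is nondecreasing. This proves the first claim.

For the second, we may assume $(\tilde x,\tilde y)=z$. Otherwise reflect $y\mapsto-y$ and exchange the two points, using that $g$ is odd in $y$. Let $\zeta=\min\{\delta/(4r),1/\theta\}$. The right side of \eqref{eq:speed} is at least
\[
\frac\delta{2(r+\beta\delta)}\ge\min\Big\{\frac\delta{4r},\frac1{4\beta}\Big\}\ge\zeta .
\]
As $|u(0)|\le1/\theta$, the interval $[u(0),u(0)+\zeta]$ lies in $[-u_1,u_1]$. So $u$ traverses it by time $1$. Moreover, $|u(0)|\le8n\zeta$ and $\zeta\ge4u_0$. At least half of the interval therefore lies in $u_0\le|u|\le(8n+1)\zeta$, where $H'\ge A/((8n+1)\zeta)$. The increase of $H$ is at least $A/(16n+2)\ge10n\eta$.
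\end{proof}

\subsection{Proof of Proposition \ref{pr:agents}}\label{ap:agents}
The function $f$ is even in $y$, and $\omega$ is odd in $y$. So agents with opposite coefficients follow mirror-image paths, and an agent with coefficient zero stays on the axis. The average is therefore on the axis.

Let $z_k$ be the path of an agent with coefficient $1$, and let $\alpha_m=2\lfloor m/2\rfloor/m\ge\frac23$. By \eqref{eq:step},
\[
x'-x_0\le\gamma(na-\alpha_mW),\qquad W=\sum_{k<n}\big(\psi'(x_k)\chi(y_k)+g(z_k)\big).
\]
By \eqref{eq:walk}, $y_k\ge k\delta/2$, and hence $g(z_k)\ge0$. Assume $x_0\le\frac12$.

If $\delta\ge16u_0r_0$, Lemma~\ref{lem:tilt} applies to $(z_0,z_1)$ and gives $g(z_1)\ge10n\eta$. Then $W\ge9n\eta$ and $x'\le x_0$, so (i) and (ii) hold.

If $\delta<16u_0r_0$, then by \eqref{eq:walk} every agent stays within $o(\eta)r_0$ of $x_0$ horizontally. For $x_0<-1$ this gives $x'<0$, and $x_0\notin\mathcal B$. For $x_0\ge-1$ we have $r_0\le2$, so $x'\le x_0+w$. This proves (i).

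In this second case, let $x_0\in\mathcal B$. Then $\psi'(x_k)=\eta$ for all $k$. Put $\tau=n\gamma$. Since $\eta\chi(y)\ge\min\{by,\eta/4\}$ for $y\ge0$,
\[
W\ge\sum_{k<n}\frac kn\min\Big\{\frac{bn\delta}2,\frac\eta4\Big\}\ge\frac n4\min\Big\{\frac{b\tau}8,\frac\eta4\Big\}.
\]
As $a\le\eta/24$, we obtain $x'-x_0\le\tau\big(a-\min\{b\tau/48,\eta/24\}\big)\le12a^2/b$. This is (ii). \qed

\subsection{Proof of Proposition \ref{pr:samples}}\label{ap:samples}
\emph{Pairing the steps.} The integer walk $S_0,\dots,S_n$ is closed, so it crosses each edge $\{l,l+1\}$ equally often in both directions. On each edge, match the upward crossings with the downward ones. An upward crossing starts at level $l$, and a downward one starts at $l+1$ or $l+2$.

We obtain a list of $\lceil n/2\rceil$ pairs $(k,k')$ with $S_{k'}-S_k\in\{1,2\}$, in which each index $k<n$ occurs $|s_k|$ times. By \eqref{eq:walk}, each $(z_k,z_{k'})$ is rising. For any function $\Phi$,
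\begin{equation}\label{eq:pair}
\sum_{k<n}s_k\Phi(z_k)=-\sum_{(k,k')}\big(\Phi(z_{k'})-\Phi(z_k)\big).
\end{equation}
Also $|S_k|\le\lceil n/2\rceil<n$, so $|y_k-y_0|\le n\delta$ for all $k\le n$. Call the loop \emph{one-sided} if $|y_0|\ge2n\delta$. In that case $y_0,\dots,y_n$ have the same sign, and $|y_k|\ge|y_0|/2$.

\emph{Vertical motion.} Let $Q=\sum_{k<n}|\kappa'(y_k)|$, and note that $\theta Q\le4n\eta$. For a pair, put $\mu=\max\{|y_k|,|y_{k'}|\}$. Then $\|z_{k'}-z_k\|\le2(y_{k'}-y_k)\le4\mu$, and \eqref{eq:reg} gives
\[
|\omega_y(z_{k'})-\omega_y(z_k)|\le\min\{L\mu/8,\ \mathcal O(\xi^4)\}\le\kappa'(\mu)/4 .
\]
Each index occurs in at most two pairs, so \eqref{eq:pair} gives $|\sum_ks_k\omega_y(z_k)|\le Q/2$. Define $Y=\theta(|y_n|-|y_0|)/\gamma$. Summing the second equation in \eqref{eq:step} yields
\begin{equation}\label{eq:Y}
Y\le2\theta Q\quad\text{always},\qquad Y\le-\theta Q/2\quad\text{if the loop is one-sided}.
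\end{equation}

\emph{Change of the potential.} Summing the first equation in \eqref{eq:step} yields
\begin{equation}\label{eq:master}
\frac{\Psi(z_n)-\Psi(z_0)}\gamma\le na+X+Y-\Lambda,
\end{equation}
where
\[
X=\sum_{k<n}s_k\psi'(x_k)\chi(y_k),\qquad\Lambda=\sum_{(k,k')}\big(g(z_{k'})-g(z_k)\big).
\]
Every term of $\Lambda$ is nonnegative by Lemma~\ref{lem:tilt}. Also $na+X\le na+(n+1)\eta\le2n\eta$. Assume $\Psi(z_0)\le\frac12$. There are three cases.

\emph{Case 1: the loop is one-sided and $|y_0|\ge2\xi$.} All $|y_k|\ge\xi$, so $\theta Q=4n\eta$ and $Y\le-2n\eta$. By \eqref{eq:master}, $\Psi$ does not increase.

\emph{Case 2: the loop is not one-sided and $\delta\ge16u_0r_0$.} From $\Psi(z_0)\le\frac12$ we get $|y_0|\le r_0/\theta$. Lemma~\ref{lem:tilt} applies to a pair containing the index $0$ and gives $\Lambda\ge10n\eta$. Since $Y\le8n\eta$, again $\Psi$ does not increase.

\emph{Case 3: all other loops.} Either $2n\delta\le|y_0|<2\xi$, or $|y_0|<2n\delta<32n\xi^3r_0$. In both situations, $\delta\le\xi r_0$ and $|y_0|\le2\xi r_0$. Using \eqref{eq:walk} and $S_n=0$, we find
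\[
|x_k-x_0|=o(\eta)r_0,\qquad\theta|y_n-y_0|=o(\eta)r_0,\qquad\theta|y_0|=\mathcal O(\eta)r_0 .
\]
If $x_0<-1$, then $\Psi(z_0)$ and $\Psi(z_n)$ are both less than $-\frac12$. So (i) holds and (ii) is vacuous. Otherwise $r_0\le2$, and $\Psi(z_n)-\Psi(z_0)=o(\eta)\le w$. This proves (i).

It remains to prove (ii) in Case 3 with $r_0\le2$ and $\Psi(z_0)\in\mathcal B$. In both situations we now have $|y_0|\le2\xi$, so $\theta|y_0|\le16\eta/L\le w$. All $x_k$ are then within $4w$ of a multiple of $48w$, and $\psi'(x_k)=\eta$. By \eqref{eq:pair},
\[
-X=\eta\sum_{(k,k')}\big(\chi(y_{k'})-\chi(y_k)\big)\ge0 .
\]
Let $M=\max_{k<n}|y_k|$. There are at least $n/2$ pairs, and each has $y_{k'}-y_k\ge\delta/2$. Moreover, $\chi'\ge1/(4\ell)$ on $[-\ell,\ell]$ and $\chi'\ge1/(4\xi^2)$ on $[-\xi^2,\xi^2]$. Therefore
\begin{equation}\label{eq:X}
-X\ge nb\delta/4\quad\text{if }M\le\ell,\qquad-X\ge n\xi^5\delta/16\quad\text{if }M\le\xi^2 .
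\end{equation}

If the loop is not one-sided, then $M\le3n\delta\le96n\xi^3\le\xi^2$. So \eqref{eq:Y} and \eqref{eq:X} give
\[
Y\le\theta nLM=\mathcal O(\xi^6)\delta\le-X/2 .
\]
If the loop is one-sided, then $Y\le0$. In either event, $X+Y\le X/2$.

Suppose that $M\le\ell$. Then \eqref{eq:master} and \eqref{eq:X} give
\[
\Psi(z_n)-\Psi(z_0)\le n\gamma(a-b\gamma/32)\le8na^2/b .
\]
Suppose instead that $M>\ell$. For a one-sided loop, $-(X+Y)\ge\theta L\ell/4$, which is of order $\xi^{13}$. For any other loop, $\delta>\ell/(3n)$, so $-(X+Y)\ge\xi^5\ell/96$, which is of order $\xi^{12}$. Both quantities exceed $na=n\xi^{14}$, so $\Psi$ does not increase. This proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:epoch}}\label{ap:epoch}
We first bound the effect of evaluating each gradient at a slightly displaced point.
\begin{lemma}\label{lem:weak}
Let $h_1,\dots,h_N$ be $L$-smooth and $\rho$-weakly convex, $\rho\le L$, and let their mean $h$ be convex. Let $I$ be uniform on $[N]$, and fix a point $q$. Let $q'$ be a random point, possibly depending on $I$, with $\|q'-q\|\le r$. For every $\alpha\in(0,1]$,
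\[
h(q)-h(z_*)-\mathbb E\langle\nabla h_I(q'),q-z_*\rangle\le\frac{3Lr^2}{2\alpha}+\rho\alpha\|q-z_*\|^2 .
\]
\end{lemma}
\begin{proof}
Let $q_\alpha=q-\alpha(q-z_*)$. Expand $h_I$ at $q'$. Bound $h_I(q)$ from above by smoothness, and bound $h_I(q_\alpha)$ from below by weak convexity. This gives
\[
h_I(q)-h_I(q_\alpha)\le\alpha\langle\nabla h_I(q'),q-z_*\rangle+\tfrac L2r^2+\tfrac\rho2\big(r+\alpha\|q-z_*\|\big)^2 .
\]
The last two terms total at most $\frac32Lr^2+\rho\alpha^2\|q-z_*\|^2$. The left side has expectation $h(q)-h(q_\alpha)\ge\alpha(h(q)-h(z_*))$. Divide by $\alpha$.
\end{proof}

Let $\bar g$ be the mean of the $mn$ gradients evaluated in the epoch. Then $z^+=\mathrm{prox}_{\tau\phi}(z-\tau\bar g)$. All inner iterates are within $\tau G$ of $z$, so $\|\bar g-\nabla f(z)\|\le\tau LG$. Put $R=\|z-z_*\|$ and $\Delta=\|z^+-z\|$. The optimality condition of the proximal step and the smoothness of $f$ give
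\begin{align*}
2\tau\big[\phi(z^+)-\phi(z_*)+\langle\bar g,z^+-z_*\rangle\big]&\le R^2-\|z^+-z_*\|^2-\Delta^2,\\
f(z^+)-f(z)-\langle\bar g,z^+-z\rangle&\le\tau LG\Delta+\tfrac L2\Delta^2 .
\end{align*}
Since $\tau L\le\frac12$, we have $2\tau^2LG\Delta+(\tau L-1)\Delta^2\le LG^2\tau^3$. Hence
\[
\|z^+-z_*\|^2+2\tau(F(z^+)-F_*)\le R^2+2\tau K+LG^2\tau^3,\qquad K\triangleq f(z)-f(z_*)-\langle\bar g,z-z_*\rangle .
\]
It suffices to prove that
\begin{equation}\label{eq:K}
\mathbb EK\le2\rho\alpha R^2+LG^2\tau^2\Big(5+\frac{24}{\nu^2\alpha}\Big).
\end{equation}

In setting (1), fix the permutations. Apply Lemma~\ref{lem:weak} to all $mn$ sample costs, with $q=z$ and $r=\tau G$. Take $q'$ to be the point at which sample $I$ is used. This gives \eqref{eq:K} without the expectation.

In setting (2), fix an agent $j$ with permutation $\pi$, and fix a position $k$. Let $I=\pi(k)$, and let $J$ be uniform on $[n]$ and independent of $\pi$. Obtain $\tilde\pi$ from $\pi$ by exchanging the values $I$ and $J$. The map $(\pi,J)\mapsto(\tilde\pi,I)$ is an involution, so $I$ is uniform and independent of $\tilde\pi$.

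Let $q'$ and $q$ be the $k$th inner iterates under $\pi$ and $\tilde\pi$, respectively. The two orders differ in at most one position before $k$. Therefore
\[
\|q'-q\|\le2\gamma G(1+\gamma L)^n\le r\triangleq4\tau G/n .
\]
Condition on $\tilde\pi$, which fixes $q$. Lemma~\ref{lem:weak} with $h=f_j$, together with $\|q-z_*\|^2\le2R^2+2\tau^2G^2$, gives
\[
f_j(q)-f_j(z_*)-\mathbb E\big[\langle\nabla f_{j,I}(q'),q-z_*\rangle\,\big|\,\tilde\pi\big]\le\frac{24LG^2\tau^2}{n^2\alpha}+2\rho\alpha R^2+2LG^2\tau^2 .
\]
Smoothness, $\|z-q\|\le\tau G$ and $r\le2\tau G$ give
\[
f_j(z)-f_j(q)-\mathbb E\big[\langle\nabla f_{j,I}(q'),z-q\rangle\,\big|\,\tilde\pi\big]\le\tfrac12LG^2\tau^2+Lr\tau G\le\tfrac52LG^2\tau^2 .
\]
Add these inequalities, take expectations, and average over $j$ and $k$. This proves \eqref{eq:K}. \qed

\end{document}
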